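# Capturing the $L_2$ Minimum Distance Estimator of the Generalized Pareto Distribution with a Single Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L_2$ minimum distance estimator of the generalized Pareto distribution has a bounded score for shapes below one, which suggests that it tolerates a very large observation. We determine the effect of such an observation when the distance is minimized over all shapes $\gamma<2$ for which it is finite. One observation among $k$ is asymptotically ignored up to an explicit multiple of $k^2\log k$. Beyond that level the fitted shape jumps to about $2-1/\log k$, which is the ceiling for all samples of size $k$. For heavy tails, maximum likelihood withstands an observation of size $e^{o(k)}$. The same mechanism governs uncontaminated samples. We obtain the exact asymptotic failure probability under the model and show that the estimator is strongly consistent if and only if $\mathbb E\sqrt{Z/\log(e+Z)}<\infty$. For true shapes above two, the limit law of the fitted shape is given by the entropy of Poisson–Dirichlet weights.

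**Keywords.** Peaks-over-threshold, Minimum distance estimation, Continuous ranked probability score, Breakdown, Poisson–Dirichlet distribution

**MSC subject classifications.** Primary 62G32, 62F35; Secondary 62F12, 60F10.

## 1. Introduction

In a peaks-over-threshold analysis, the largest observations carry much of the information, and they are also the ones most likely to be gross errors. It therefore matters how a fitting method responds to them.

Boulin and Haufs (2025) fit the generalized Pareto distribution (GPD) by minimizing the unweighted $L_2$-distance between the empirical and the model survival function. Robustness is among their motivations. They observe that the distance is finite for every shape $\gamma<2$. Their consistency and normality results for this minimum distance estimator (MDE) assume a compact parameter set with shapes in $(0,1)$, where the score is bounded. The scale and shape of a tail are rarely known to lie in such a set beforehand. We therefore ask: *how large must one observation be to take over the unrestricted fit, and what does the estimator return when this happens?*

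Our answer has a deterministic and a probabilistic part. On the deterministic side, we show that near $\gamma=2$ the criterion reduces to a power mean of the data. This creates a second candidate for the optimum, which competes with the one near the true parameter. We compute the sharp level at which it wins and the exact supremum of the fitted shape over all samples of size $k$. The level is polynomial in $k$. For heavy-tailed data, a single gross error therefore destroys the MDE long before it destroys the maximum likelihood estimator (MLE).

On the probabilistic side, we derive the failure probability of the MDE under the exact model, a necessary and sufficient condition for strong consistency under an arbitrary distribution, and limit theorems for true shapes $\gamma_0\ge2$.

Minimizing the $L_2$-distance is the same as minimizing the average continuous ranked probability score (CRPS; Gneiting and Raftery 2007). The robustness of such estimators of location and scale was studied by Hettmansperger et al. (1994). Donoho and Liu (1988) gave other pathologies of minimum distance estimators, and Ruckdeschel and Horbenko (2012) computed breakdown points of other GPD estimators. Brehmer and Strokorb (2019) and Taillardat et al. (2023) showed that expected scores hardly distinguish between different tails. Our concern is the opposite effect, in which the empirical score is dominated by the far tail.

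The nearest results we know of are those of Boulin and Haufs (2025) and of Bladt and Øhlenschlæger (2026). The latter estimate a Pareto index with energy scores over a compact interval, which for the CRPS lies below one. Both settings exclude the effects studied here. Our separation of the model into a compact part and a part that vanishes weakly borrows the idea of concentration-compactness (Lions 1984).

Section 2 contains the deterministic results and the comparison with the MLE. Section 3 applies them to random samples, and Section 4 concludes. All proofs are in the appendices.

## 2. Methods

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(0,\infty)$. For $\gamma<2$ and $\sigma>0$, the GPD survival function satisfies
$$S_{\gamma,\sigma}(x)=(1+\gamma x/\sigma)_+^{-1/\gamma},\qquad \|S_{\gamma,\sigma}\|^2=\frac{\sigma}{2-\gamma}.$$
Expressions at $\gamma=0$ are read as limits. The model $\mathcal M$ consists of these functions and of their limits $\mathbf 1_{[0,v)}$, $v\ge0$, to which we assign the shape $-\infty$. The limits only serve to make the minimum exist for every sample.

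For a distribution $F$ on $[0,\infty)$ and $S\in\mathcal M$, define the *gain*
$$Q_F(S):=2\int I_S\,\mathrm dF-\|S\|^2,\qquad I_S(z):=\int_0^zS(x)\,\mathrm dx .$$
If $\bar F=1-F\in L_2$, then $Q_F(S)=\|\bar F\|^2-\|\bar F-S\|^2$. Maximizing the gain thus minimizes the distance.

Given observations $z_1,\dots,z_k\geq0$, not all zero, let $F_k$ be their empirical distribution, $\hat S_k=1-F_k$ and $Q_k=Q_{F_k}$. The estimator $\hat S_k^{\rm MDE}$ is any maximizer of $Q_k$ over $\mathcal M$, chosen measurably, and $(\hat\gamma_k,\hat\sigma_k)$ is its parameter.

### 2.1. From distances to power means

For $1<\gamma<2$ we write throughout
$$d=2-\gamma,\qquad p=1-\frac1\gamma,\qquad \|F\|_p=\Big(\int z^p\,\mathrm dF\Big)^{1/p},\qquad \Gamma_F(\gamma)=2d\,\|F\|_p .$$
Note that $p\uparrow1/2$ as $\gamma\uparrow2$.

**Lemma 1 (The criterion near shape two).** *Let $\gamma\to2$ along a sequence, and let $F$ and $\sigma$ vary arbitrarily along it, subject to $0<\|F\|_p<\infty$. Then*
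$$\sup_{s>0}Q_F(S_{\gamma,s})\sim\Gamma_F(\gamma),$$
*and $Q_F(S_{\gamma,\sigma})\sim\Gamma_F(\gamma)$ if and only if $\sigma\sim d\,\Gamma_F(\gamma)$. Moreover, for every sample $Q_k$ attains a positive maximum on $\mathcal M$.*

This determines the fitted scale once the shape is known. The shape is determined by an entropy. For a probability vector $w$, put $H(w)=-\sum_jw_j\log w_j$.

**Lemma 2 (Entropy identity).** *Let $(\gamma,\sigma)$ be a stationary point of $Q_k$ with $d\le1/2$. There is a probability vector $w$ with $w_j\le(1+4d)\,z_j^p/\sum_iz_i^p$ such that*
$$\Big|\frac1d+\log d+\frac12-\big(\log k-H(w)\big)\Big|\le C\,d\log\frac1d ,$$
*where $C$ is an absolute constant.*

### 2.2. The largest shape that can be fitted

Lemma 2 suggests that the fitted shape is largest when one observation carries all the weight. This is true exactly, for every sample size. Define
$$R(\gamma,t):=2(2-\gamma)\int_0^t q_\gamma(s)e^{-s}\,\mathrm ds,\qquad q_\gamma(s):=\frac{e^{\gamma s}-1}{\gamma}.$$

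**Theorem 3 (Ceiling).** *For each $\gamma<2$, the function $\partial_\gamma R(\gamma,\cdot)$ has exactly one zero $\tau(\gamma)$ in $(0,\infty)$, and $\kappa(\gamma):=R(\gamma,\tau(\gamma))$ is strictly increasing. For each $k\ge2$ the equation $\kappa(\gamma)=k$ has a solution $\gamma_k^*$, with the following properties.*

*(a) Every sample of $k$ positive numbers has $\hat\gamma_k<\gamma_k^*$.*

*(b) If $z_1,\dots,z_{k-1}$ are fixed and $z_k\to\infty$, then $\hat\gamma_k\to\gamma_k^*$ and $\hat\sigma_k/z_k\to1/q_{\gamma_k^*}(\tau(\gamma_k^*))$.*

*(c) As $k\to\infty$,*
$$\frac1{2-\gamma_k^*}=\log k+\log\log k-\frac12+o(1).$$

For orientation, $\kappa(1)\approx3.3$, $\kappa(1.5)\approx6.7$ and $\kappa(1.9)\approx4.1\cdot10^3$. One gross error among seven observations can push the fitted shape above $1.5$, while no sample of size $4000$ yields $1.9$.

### 2.3. The capture threshold

**Condition 1.** The sample consists of $m_k\ge1$ observations equal to $M_k>0$, where $\varepsilon_k:=m_k/k\to0$, and of $k-m_k$ further observations. The empirical survival function of the latter converges in $L_2$ to $S_0:=S_{\gamma_0,\sigma_0}$, where $\gamma_0<2$.

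For iid observations from $S_0$, this convergence holds almost surely by the strong law of large numbers in $L_2$, since $\mathbb E\|\mathbf 1_{[0,Z)}\|=\mathbb E\sqrt Z<\infty$. Put
$$M_k^*:=\frac{e\,\sigma_0}{2(2-\gamma_0)}\cdot\frac{\log(1/\varepsilon_k)}{\varepsilon_k^2}.\tag{1}$$

**Theorem 4 (Capture).** *Assume Condition 1.*

*(a) If $\limsup M_k/M_k^*<1$, then $(\hat\gamma_k,\hat\sigma_k)\to(\gamma_0,\sigma_0)$.*

*(b) If $\liminf M_k/M_k^*>1$, then*
$$2-\hat\gamma_k\sim\frac1{\log(1/\varepsilon_k)},\qquad \hat\sigma_k\sim\frac{2\varepsilon_k^2M_k}{e\log^2(1/\varepsilon_k)}.$$

Just above the threshold, the error has an unexpected sign. If $M_k/M_k^*\to c\in(1,\infty)$, then $\hat\sigma_k\to0$. One very *large* observation then sends the estimated exceedance probability of every fixed positive level to *zero*.

For a single outlier, the threshold has order $k^2\log k$. The MLE tolerates far more, although its score is unbounded.

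**Proposition 5 (Comparison to MLE).** *Let $k-1$ observations be iid from $S_0$ with $\gamma_0>0$, and let the last one be $M_k\ge1$ with $\log M_k=o(k)$. Every estimator in $[-1,\infty)\times(0,\infty)$ whose likelihood is at least that of $(\gamma_0,\sigma_0)$ converges to $(\gamma_0,\sigma_0)$ in probability.*

## 3. Application to Random Samples

### 3.1. Failure under the exact model

A heavy-tailed sample occasionally produces its own outlier. This turns out to be the dominant way in which the MDE fails.

**Theorem 6 (Failure probability).** *Let $Z_1,Z_2,\dots$ be iid from $S_0$ with $0<\gamma_0<2$. For every compact neighborhood $U\subset(-\infty,2)\times(0,\infty)$ of $(\gamma_0,\sigma_0)$,*
$$\mathbb P\big((\hat\gamma_k,\hat\sigma_k)\notin U\big)\sim k\,\Big(\frac{e\,\gamma_0}{2(2-\gamma_0)}\,k^2\log k\Big)^{-1/\gamma_0}.$$
*Conditionally on this event, $(2-\hat\gamma_k)\log k\to1$ in probability, and $(2-\gamma_0)(\hat\sigma_k/\sigma_0)\log k$ converges in distribution to the Pareto law with survival function $x^{-1/\gamma_0}$, $x\ge1$.*

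The right-hand side does not depend on $U$. In contrast, the failure probability is exponentially small when the search is confined to a compact subset of $(0,1)\times(0,\infty)$ containing the true parameter. There the functions $I_S$ form a compact set in the supremum norm, so Hoeffding's inequality applies on a finite net.

### 3.2. Consistency under an arbitrary distribution

**Theorem 7 (Strong consistency).** *Let $Z_1,Z_2,\dots$ be iid from any distribution $F$ on $(0,\infty)$, and let $\varphi(z)=\sqrt{z/\log(e+z)}$.*

*(a) If $\mathbb E\varphi(Z_1)<\infty$, then $Q_F$ is finite on $\mathcal M$ and has a nonempty compact set $\mathcal M^*$ of maximizers. Almost surely, $\inf_{S\in\mathcal M^*}\|\hat S_k^{\rm MDE}-S\|\to0$ and $\limsup\hat\gamma_k<2$.*

*(b) If $\mathbb E\varphi(Z_1)=\infty$, then almost surely there is a subsequence along which $\hat\gamma_k\to2$ and $\|\hat S_k^{\rm MDE}\|\to\infty$.*

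**Example 1.** Finiteness of the population distance, that is $\bar F\in L_2$, is neither sufficient nor necessary for strong consistency. A tail $\bar F(x)\sim(x\log x)^{-1/2}/\log\log x$ is square integrable and falls under (b). A distribution with masses proportional to $z_j^{-1/2}$ at the points $z_j=\exp(4^j)$ has $\bar F\notin L_2$ and falls under (a).

### 3.3. True shapes of two and above

Above shape two we can treat actual threshold excesses, on the whole domain of attraction and without a second-order condition.

**Condition 2.** The variables $X_1,\dots,X_n$ are iid and positive. Their survival function is regularly varying with index $-1/\gamma_0$, where $\gamma_0>2$, and $n\,\mathbb P(X_1>a_n)\to1$. The sample consists of the excesses $Z_j=X_{n-j+1:n}-X_{n-k:n}$, $j\le k$, where $k=k_n\to\infty$, $k\le n$ and $X_{0:n}:=0$.

The choice $k=n$ covers exact GPD samples. Let $A_1<A_2<\dots$ be the arrival times of a unit Poisson process, and put
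$$Y_j=A_j^{-\gamma_0/2},\qquad Y=\sum_jY_j,\qquad \mathcal H=-\sum_j\frac{Y_j}Y\log\frac{Y_j}Y .$$
Then $Y$ is positive stable with index $2/\gamma_0$, and $(Y_j/Y)_j$ has the Poisson–Dirichlet law with parameters $(2/\gamma_0,0)$; see Pitman and Yor (1997).

**Theorem 8 (Asymptotic distribution).** *Under Condition 2,*
$$\Big(\frac1{2-\hat\gamma_k}-\log k-\log\log k+\frac12,\ \ \frac{k^2\log^2k}{a_n}\,\hat\sigma_k\Big)\xrightarrow{\ \mathcal D\ }\Big(-\mathcal H,\ \frac2e\,Y^2\Big).$$
*In particular, $(\gamma_k^*-\hat\gamma_k)\log^2k\xrightarrow{\mathcal D}\mathcal H$.*

The true shape thus enters $\hat\gamma_k$ only at order $\log^{-2}k$. The consequence for extrapolation follows by inserting these limits into the GPD: for $x>0$,
$$k\log k\cdot\hat S_k^{\rm MDE}(a_nx)\xrightarrow{\ \mathcal D\ }\frac{Y}{e\sqrt x}.$$
The estimated number of exceedances of $a_nx$ therefore tends to zero, while the true expected number tends to $x^{-1/\gamma_0}$.

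At $\gamma_0=2$ there is a continuous crossover.

**Theorem 9 (Shape two).** *Let $Z_1,Z_2,\dots$ be iid and positive with $\bar F(x)\sim c\,x^{-1/2}(\log x)^\beta$, where $c>0$ and $\beta>-1/2$. Then $(2-\hat\gamma_k)\log k\to2y_\beta$ in probability, where $y_\beta$ is the unique positive solution of*
$$\big(\beta+\tfrac12\big)\int_0^1u^\beta e^{y(1-u)}\,\mathrm du=1.\tag{2}$$
*For the GPD with parameter $(2,\sigma_0)$ we have $\beta=0$ and $e^{y_0}=1+2y_0$, and in probability*
$$(2-\hat\gamma_k)\log k\to2y_0\approx2.513,\qquad \hat\sigma_k\to4(1-e^{-y_0})^2\sigma_0\approx2.047\,\sigma_0 .$$

For this GPD the shape is estimated consistently and the scale is not. For $\beta<-1/2$, Theorem 7(a) applies. The change at $\gamma_0=2$, where $\sum_j\sqrt{Z_j}$ begins to be dominated by finitely many terms, is the freezing transition of the random energy model (Derrida 1981).

### 3.4. On the choice of the parameter set

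An upper bound on the shape restores protection against large outliers, provided that it lies below one. Let $\mathcal N\subset L_2$ be any class of survival functions that is closed under rescaling of the argument. Put
$$\varepsilon^*(\mathcal N):=\frac12\inf_{S\in\mathcal N\setminus\{0\}}\frac{\int S^2}{\int S}.$$
The ratio is one minus the Gini coefficient of $S$, and it is read as zero if the mean is infinite.

**Proposition 10 (Explosion breakdown point).** *Replace $m$ out of $k$ given observations, and consider maximizers $S$ of $Q_k$ over $\mathcal N$. If $m/k<\varepsilon^*(\mathcal N)$, then $\int S$ and $\|S\|$ are bounded over all replacements. If $m/k>\varepsilon^*(\mathcal N)$ and all replacements equal $M\to\infty$, then $\|S\|\to\infty$.*

For GPDs with $\gamma\le g<1$ this gives $\varepsilon^*=(1-g)/(4-2g)$, which equals $1/6$ for $g=1/2$. For $g\ge1$ it gives $\varepsilon^*=0$.

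**Remark 1.** In their application, Boulin and Haufs add a location parameter. If it may take all negative values, the class contains $\lambda S_{\gamma,\sigma}$ for every $\lambda\in(0,1]$. Then $\varepsilon^*=0$ whatever the bound on the shape.

## 4. Conclusion

The bounded score of the $L_2$-MDE describes the optimum near the true parameter. The unrestricted criterion has a second candidate near shape two, which a single observation of order $k^2\log k$ makes the global optimum. This candidate determines the failure probability, the limits of consistency and the behavior for very heavy tails.

Our results do not contradict the theorems of Boulin and Haufs, and for the shapes found in their data the probability in Theorem 6 is very small. The practical risk is a gross error, such as an undeleted missing-value code. Proposition 10 shows how to keep the two-parameter fit from exploding. Our expansions proceed on the scale $1/\log k$, so their constants may be approached slowly. We have not resolved the critical window $M_k\sim M_k^*$, or the behavior in probability at $\beta=-1/2$.

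## A. Proofs for Section 2

We write $v=\|S\|^2$ and begin with three facts about the model.

*Compactness.* Every nonzero $S\in\mathcal M$ has the form $\Phi_\gamma(\cdot/v)$, where $\Phi_\gamma=S_{\gamma,2-\gamma}$ and $\Phi_{-\infty}=\mathbf 1_{[0,1)}$. Convergence of $(\gamma,v)$ in $[-\infty,2)\times[0,\infty)$ implies convergence almost everywhere and convergence of the norms, hence convergence in $L_2$. Therefore
$$\mathcal M_{g,V}:=\{S\in\mathcal M:\gamma\le g,\ v\le V\}$$
is compact for $g<2$. The parametrization is injective for $v>0$. Within $\mathcal M_{g,V}$, convergence to a nonzero limit thus implies convergence of $(\gamma,v)$.

*Shapes away from two.* Let $1<g<2$ and $r=1-1/g$. For $-1\le\gamma\le g$ we have $\Phi_\gamma\le S_{g,3}$, because the GPD survival function increases in both parameters. For $\gamma\le-1$, the function $\Phi_\gamma$ vanishes beyond $3$. In both cases $\Phi_\gamma(x)\le(3/x)^{1/g}$, so
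$$I_S(z)\le\frac3r\,v^{1-r}z^r\qquad(\gamma\le g).\tag{3}$$
Consequently $Q_F(S)\le(6/r)v^{1-r}\|F\|_r^r-v$. With $C_g=(6/r)^{1/r}$,
$$\gamma\le g,\ \ Q_F(S)\ge0\quad\Longrightarrow\quad\max\{v,Q_F(S)\}\le C_g\|F\|_r .\tag{4}$$

*Shapes near two.* For $1\le\gamma<2$ we have $S(x)^2\le(1+\gamma x/\sigma)^{-1}\le dv/x$. Hence, for $\gamma_0<2$,
$$\langle S_0,S\rangle\le\sqrt{dv}\int_0^\infty S_0(x)x^{-1/2}\,\mathrm dx=C\sqrt{dv}.\tag{5}$$

**Proof of Lemma 1.** With $b=\sigma/\gamma$ we have $I_S(z)=(b/p)[(1+z/b)^p-1]$. Since $x^p-1\le(1+x)^p-1\le x^p$,
$$-\frac{2b}p\le Q_F(S)-\Big(\frac2p\,b^{1-p}\|F\|_p^p-v\Big)\le0 .$$
Put $y=v/\Gamma_F(\gamma)$, so that $b=dy\Gamma_F(\gamma)/\gamma$. This gives
$$2c_\gamma y^{1-p}-\Big(1+\frac{2d}{\gamma-1}\Big)y\le\frac{Q_F(S)}{\Gamma_F(\gamma)}\le2c_\gamma y^{1-p}-y,\qquad c_\gamma=\frac{d^{\,d/\gamma}}{p\,2^p\gamma^{1-p}}\to1 .\tag{6}$$
The two bounds do not depend on $F$. They converge locally uniformly to $2\sqrt y-y$, and the upper one is eventually negative for all $y\ge5$. The limit has its unique maximum $1$ at $y=1$. As $\sigma=dv$, the first two assertions follow.

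For a fixed sample, $\sup Q_k>0$ by the first assertion. Further, $\Gamma_{F_k}(\gamma)\le2d\max_jz_j\to0$ as $\gamma\to2$, and $Q_k(S)\ge0$ implies $\|S\|\le2\|\hat S_k\|$. The supremum may therefore be taken over a compact set $\mathcal M_{g,V}$, on which $Q_k$ is continuous. ∎

*The estimating equations.* Since $I_S(z)$ is the mean of a GPD variable truncated at $z$,
$$I_S(z)=\int_0^\infty\min\{\sigma q_\gamma(s),z\}\,e^{-s}\,\mathrm ds .$$
We have $0\le\partial_\gamma q_\gamma(s)\le s\,q_\gamma(s)$, so the minimum is locally Lipschitz in $(\gamma,\sigma)$ with constant $O(1+s)$. At a given parameter it is differentiable for all but at most one $s$. We may thus differentiate under the integral. With $t=-\log S(z)\in[0,\infty]$,
$$\partial_\sigma I_S(z)=\int_0^tq_\gamma(s)e^{-s}\,\mathrm ds,\qquad\partial_\gamma I_S(z)=\sigma\int_0^t\partial_\gamma q_\gamma(s)e^{-s}\,\mathrm ds .$$
Using $v=\sigma/(2-\gamma)$ and writing $t_j=-\log S(z_j)$, a stationary point of $Q_k$ satisfies
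$$\sum_{j=1}^kR(\gamma,t_j)=k,\qquad\sum_{j=1}^k\partial_\gamma R(\gamma,t_j)=0 .\tag{7}$$
For $0<\gamma<1$ these are the equations in Lemma 1 of Boulin and Haufs (2025), written in other coordinates.

**Proof of Lemma 2.** Integration gives $R=P-2dD$, where
$$P=\frac{2d}{\gamma(\gamma-1)}e^{(\gamma-1)t},\qquad D=\frac1{\gamma-1}-\frac{e^{-t}}\gamma\in\Big[\frac1{\gamma(\gamma-1)},\,2\Big].$$
Here $\partial_\gamma D$ is bounded, and $(\gamma-1)\partial_\gamma P=P(\log P-\ell)$ with
$$\ell=\frac1d+\log d+\frac{\gamma-1}\gamma+\log\frac2{\gamma(\gamma-1)}=\frac1d+\log d+\frac12+O(d).$$
Therefore, uniformly in $t\ge0$,
$$(\gamma-1)\partial_\gamma R=P\log P-\ell R+2D(\gamma-1-d\ell)+O(d).$$
We have $\gamma-1-d\ell=O(d\log(1/d))$. Since $0\le P-R\le4d$,
$$|P\log P-R\log R|\le\int_R^P|1+\log x|\,\mathrm dx=O\big(d\log(1/d)+dR\big).$$
Put $w_j=R(\gamma,t_j)/k$, which is a probability vector by (7). Averaging over $j$ and using (7) again,
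$$0=\sum_jw_j\log(kw_j)-\ell+O(d\log(1/d)).$$
This is the asserted identity.

It remains to bound the weights. Let $c=2d/(\gamma(\gamma-1))$. At $t=t_j$ we have $P=c(1+z_j/b)^p$ and $2dD\ge c$. Hence
$$kw_j\le c\,(z_j/b)^p\le kw_j+4d.$$
Summing the right inequality and inserting the result into the left one gives the bound. ∎

**Proof of Theorem 3.** *The zero.* Let $\mu_\gamma(t)=\partial_\gamma\log q_\gamma(t)$. This is the mean of the density proportional to $e^{\gamma u}$ on $[0,t]$, so it increases strictly in $t$, starting from $0$. We have
$$\partial_t\partial_\gamma R=2e^{-t}q_\gamma(t)\,[(2-\gamma)\mu_\gamma(t)-1].$$
Thus $\partial_\gamma R(\gamma,\cdot)$ starts at $0$, decreases at first and changes direction at most once. Its limit at infinity is $2/(1-\gamma)^2$ for $\gamma<1$ and $+\infty$ otherwise. It therefore has exactly one positive zero $\tau(\gamma)$, and it is negative before and positive after it. At the zero $\partial_t\partial_\gamma R>0$, so $\tau$ is smooth.

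*Monotonicity.* Fix $\gamma$, and write $t=\tau(\gamma)$ and $\kappa=\kappa(\gamma)$. For $g<2$, Fubini's theorem gives
$$W(g):=\frac{R(g,t)-\kappa}{2-g}=\int_0^\infty e^{gu}\chi(u)\,\mathrm du,\qquad\chi(u)=2(e^{-u}-e^{-t})_+-\kappa e^{-2u}.$$
By construction $W(\gamma)=W'(\gamma)=0$. The set $\{\chi>0\}$ is therefore nonempty. It is a bounded interval, because $2(x-e^{-t})-\kappa x^2$ is concave in $x=e^{-u}$. If $u_1<u_2$ are its endpoints, then
$$W''(\gamma)=\int_0^\infty(u-u_1)(u-u_2)e^{\gamma u}\chi(u)\,\mathrm du<0 .$$
Hence $\partial_\gamma^2R(\gamma,t)<0$. It follows that $\tau'=-\partial_\gamma^2R/\partial_t\partial_\gamma R>0$ and $\kappa'=\tau'\,\partial_tR>0$.

*The sample $(0,\dots,0,1)$.* Here $Q_k(\mathbf 1_{[0,v)})=2\min(v,1)/k-v\le0$. By Lemma 1, every maximizer is therefore a proper GPD and solves (7). As $t_1=\dots=t_{k-1}=0<t_k$, this means $t_k=\tau(\gamma)$ and $\kappa(\gamma)=k$. So $\gamma_k^*$ exists, and the maximizer is unique, with shape $\gamma_k^*$ and scale $1/q_{\gamma_k^*}(\tau(\gamma_k^*))$.

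(a) We may assume $\gamma=\hat\gamma_k>-\infty$. All $t_j$ are positive, so the second equation in (7) forces $t_j\ge\tau(\gamma)$ for some $j$. The first equation then gives $k>R(\gamma,t_j)\ge\kappa(\gamma)$.

(b) Divide the sample by $z_k$, which rescales the maximizers accordingly. The empirical survival function converges in $L_2$ to $k^{-1}\mathbf 1_{[0,1)}$. The gains therefore converge, uniformly on bounded sets, to the gain of the sample $(0,\dots,0,1)$. The rescaled data are eventually bounded by $1$, so the argument in the proof of Lemma 1 confines the maximizers to one compact set $\mathcal M_{g,V}$. They converge to the unique maximizer of the limit.

(c) Since $\kappa$ is finite and increasing, $\gamma_k^*\to2$. Lemma 2 for the sample $(0,\dots,0,1)$ has $H(w)=0$ and gives $1/d+\log d+1/2=\log k+o(1)$. This implies $d\sim1/\log k$ and then the assertion. ∎

**Proof of Theorem 4.** We drop the index $k$ from $\varepsilon_k$ and $M_k$, and put
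$$L=\log\frac1\varepsilon,\qquad v_0=\|S_0\|^2,\qquad\lambda=\frac{2\varepsilon^2M}{eL}=v_0\frac M{M_k^*},\qquad\Lambda=\max(\lambda,v_0).$$
Let $G=(1-\varepsilon)\delta_0+\varepsilon\delta_M$. Since $1/p=2+d/(1-d)$,
$$\Gamma_G(\gamma)=\lambda\cdot dL\,\exp\Big(1-\frac{dL}{1-d}\Big).\tag{8}$$
Thus $\Gamma_G\le\lambda$, and $\Gamma_G(\gamma)\sim\lambda$ if and only if $dL\to1$.

Write $\hat S_k=U_k+\varepsilon\mathbf 1_{[0,M)}$, where $U_k\to S_0$ in $L_2$, and let $Q_0(S)=v_0-\|S-S_0\|^2$. Then
$$Q_k(S)=Q_0(S)+2\langle U_k-S_0,S\rangle+2\varepsilon I_S(M)=Q_G(S)+2\langle U_k,S\rangle .$$
For fixed $g\in(1,2)$ we have $r<1/2$ and hence $\varepsilon^{1/r}M=o(\lambda)$. By (3), $\varepsilon I_S(M)\le o(1)\,v^{1-r}\lambda^r$ uniformly over $\gamma\le g$. Now choose $g_k\uparrow2$ sufficiently slowly, with $(2-g_k)L\to\infty$. Using (5) for the second line, we find $\eta_k\to0$ such that
$$\begin{aligned}|Q_k(S)-Q_0(S)|&\le\eta_k(\Lambda+v)&&\text{if }\gamma\le g_k,\\ |Q_k(S)-Q_G(S)|&\le\eta_k(\Lambda+v)&&\text{if }\gamma>g_k .\end{aligned}$$

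We have $Q_0(S)\le2\sqrt{\Lambda v}-v$, and (6) gives $Q_G(S)\le2c_\gamma\Lambda^pv^{1-p}-v$. In either region, $Q_k(S)\ge0$ therefore forces $v=O(\Lambda)$. For such $S$ both errors are $o(\Lambda)$. The supremum of $Q_k$ over the first region is thus $v_0+o(\Lambda)$. By Lemma 1 and (8), the supremum over the second is $\lambda+o(\Lambda)$.

In case (a), the maximizer eventually lies in the first region and $Q_0(\hat S_k^{\rm MDE})\to v_0$. This means $\hat S_k^{\rm MDE}\to S_0$ in $L_2$. By (5) the shapes stay away from two, and compactness gives convergence of the parameters.

In case (b), the maximizer eventually lies in the second region and $Q_G(\hat S_k^{\rm MDE})\sim\lambda$. Lemma 1 and $\Gamma_G\le\lambda$ give $\Gamma_G(\hat\gamma_k)\sim\lambda$ and $\hat\sigma_k\sim(2-\hat\gamma_k)\lambda$. Finally, $(2-\hat\gamma_k)L\to1$ by (8). ∎

We record one consequence. Take $\varepsilon=1/k$, $M=\max_jz_j$ and $d=1/\log k$ in (8). Since $Q_k\ge Q_G$, Lemma 1 gives, uniformly over all samples,
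$$\max_{\mathcal M}Q_k\ge(1+o(1))\,\frac{2\max_jz_j}{e\,k^2\log k}.\tag{9}$$

**Proof of Proposition 5.** For $\gamma\ge-1$ the GPD density is nonincreasing, so $f(x)\le1/x$. The fitted density therefore satisfies $\log\hat f(M_k)\le0$. The true density satisfies $\log f_0(M_k)=o(k)$. Hence
$$\sum_{j<k}\log\hat f(Z_j)\ge\sum_{j<k}\log f_0(Z_j)-o(k).$$

We use Wald's theorem (van der Vaart 1998, Theorem 5.14). It states that such near-maximizers converge in probability to the set of population maximizers, provided that the parameter space is a compact metric space and the criterion is upper semicontinuous with an integrable upper envelope.

Take as parameter space all left-continuous nonincreasing $f\ge0$ on $(0,\infty)$ with $\int f\le1$, with convergence at continuity points. It is compact and metrizable by Helly's theorem. The map $f\mapsto\log f(x)$ is upper semicontinuous, with integrable envelope $-\log x$. By Jensen's inequality, $f_0$ is the only population maximizer. Scheffé's lemma then gives $\int|\hat f-f_0|\to0$ in probability. The parameters are continuous functions of two quantiles, so they converge as well. ∎

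## B. Proofs for Section 3

**Proof of Theorem 6.** Let $M$ be the sample maximum, and let $U_k$ be the empirical survival function of the other $k-1$ observations. Take $\varepsilon_k=1/k$ in (1) and put $\pi_k=kS_0(M_k^*)$. Then $\pi_k\to0$, and $\pi_k$ is asymptotic to the expression in the theorem. We claim that, for some $\eta_k\to0$,
$$\mathbb P(\|U_k-S_0\|>\eta_k)=o(\pi_k).\tag{10}$$

Let $\zeta=(2-\gamma_0)/5$ and $T=k^{2-2\zeta}$. The probability that at least two observations exceed $T$ is at most $(kS_0(T))^2$. This is $o(\pi_k)$, because $4\zeta<2-\gamma_0$.

The functions $B_j=\mathbf 1_{[0,Z_j\wedge T)}$ satisfy $\|B_j\|\le k^{1-\zeta}$ and $\mathbb E\|B_j\|^2\le k^{1-\zeta}\,\mathbb E\sqrt{Z_1}$. We apply Bernstein's inequality in Hilbert space, which follows from Pinelis (1994, Theorem 3.4). For independent centered $\xi_j$ with $\|\xi_j\|\le a$ and $\sum\mathbb E\|\xi_j\|^2\le V$, it states that
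$$\mathbb P\Big(\Big\|\sum_j\xi_j\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2V+2ax/3}\Big).$$
With $x=k^{1-\zeta/4}$, we obtain $\|k^{-1}\sum_jB_j-\mathbb EB_1\|\le k^{-\zeta/4}$ outside an event of probability at most $2\exp(-ck^{\zeta/2})$. Moreover, $\mathbb EB_1=S_0\mathbf 1_{[0,T)}\to S_0$. If at most one observation exceeds $T$, then $k^{-1}\sum_jB_j$ differs from $(1-1/k)U_k$ by at most $k^{-\zeta}$ in norm. This proves (10).

Fix $\delta\in(0,1)$. Theorem 4 applies to every deterministic sequence of samples with $\|U_k-S_0\|\le\eta_k$. Among such samples, conclusion (a) therefore holds uniformly over those with $M\le(1-\delta)M_k^*$, and conclusion (b) holds uniformly over those with $M\ge(1+\delta)M_k^*$.

For every $x>0$ we have $\mathbb P(M>xM_k^*)\sim x^{-1/\gamma_0}\pi_k$. Letting $\delta\downarrow0$ shows that the failure event and $\{M>M_k^*\}$ differ by an event of probability $o(\pi_k)$. The conditional limits follow from Theorem 4(b), which gives $\hat\sigma_k\log k\sim\|S_0\|^2M/M_k^*$. ∎

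**Lemma 11 (Large gains occur only near shape two).** *If the empirical distributions $F_k$ are tight and $\max_{\mathcal M}Q_k\to\infty$ along a sequence, then $\hat\gamma_k\to2$ and $\|\hat S_k^{\rm MDE}\|\to\infty$ along it.*

*Proof.* Suppose that $\hat\gamma_k\le g\in(1,2)$ along a subsequence. By (4), $\max Q_k\le C_g\|F_k\|_r$, so $\|F_k\|_r\to\infty$. Applying Lemma 1 at a fixed shape close enough to two, we find $r'\in(r,1/2)$ with $\|F_k\|_{r'}\le C\max Q_k\le C'\|F_k\|_r$. By Hölder's inequality, for every $A>0$,
$$\|F_k\|_r^r\le A^r+(C')^r\,\|F_k\|_r^r\,\hat S_k(A)^{1-r/r'}.$$
By tightness, the last term is at most $\|F_k\|_r^r/2$ for large $A$. Hence $\|F_k\|_r$ is bounded, a contradiction. So $\hat\gamma_k\to2$, and Lemma 1 gives $\|\hat S_k^{\rm MDE}\|^2\sim\max Q_k$. ∎

**Proof of Theorem 7.** (a) All moments of order below $1/2$ are finite, so $Q_F$ is finite by (3). By Lemma 1 there is an $S_1\in\mathcal M$ with $Q_F(S_1)>0$, and $Q_k(S_1)\to Q_F(S_1)$ almost surely.

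For $g\ge3/2$ put $\omega_g(z)=\sup_{g<\gamma<2}(2dz)^p$. Since $p=1/2-d/(2\gamma)$, we have for $z\ge e$
$$(2dz)^p\le C\sqrt{dz}\;e^{-d(\log z)/4}\le C'\sqrt{z/\log z}.$$
Hence $\omega_g\le C(1+\varphi)$. Also $\omega_g\downarrow0$ pointwise as $g\uparrow2$, so $\int\omega_g\,\mathrm dF\to0$.

For any distribution $G$ and $\gamma>g$ we have $\Gamma_G(\gamma)^p\le\int\omega_g\,\mathrm dG$. By Lemma 1 and the strong law, we can therefore fix $g$ such that on $\{\gamma>g\}$ both $Q_F$ and, almost surely for large $k$, $Q_k$ stay below $Q_F(S_1)/2$. By (4) and the strong law for $\int z^r\,\mathrm dF_k$, all maximizers then lie in a fixed compact set $\mathcal M_{g,V}$.

On this set $S\mapsto I_S(z)$ is continuous, with the integrable envelope given by (3). Thus $Q_F$ is continuous there, and $Q_k\to Q_F$ uniformly almost surely (van der Vaart 1998, Example 19.8). The assertion follows.

(b) For every $C$ we have $\sum_k\mathbb P(\varphi(Z_k)>Ck)=\infty$. By the second Borel–Cantelli lemma, almost surely $\varphi(Z_k)/k\to\infty$ along a subsequence. Along it, eventually $Z_k\ge k^2$, and so
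$$\frac{Z_k}{k^2\log k}\ge\frac{2\varphi(Z_k)^2}{k^2}\to\infty.$$
By (9), $\max Q_k\to\infty$. The $F_k$ are almost surely tight, so Lemma 11 applies. ∎

**Proof of Theorem 8.** Put $x_j=Z_j/a_n$ for $j\le k$ and $x_j=0$ for $j>k$. Fix $r_0\in(1/\gamma_0,1/2)$. We use two classical facts (LePage et al. 1981). First, $(X_{n-j+1:n}/a_n)_j$ converges to $(A_j^{-\gamma_0})_j$ in finite-dimensional distributions. Second, $\sum_{i\le n}(X_i/a_n)^{r_0}$ converges in distribution, since $X_1^{r_0}$ has tail index below one.

The first fact and $k\to\infty$ give $X_{n-k:n}/a_n\to0$ in probability. Passing to subsequences and to a Skorokhod representation, we may assume that, almost surely,
$$x_j\to Y_j^2\ \text{ for each }j,\qquad\sup_n\sum_jx_j^{r_0}<\infty .$$
As the $x_j$ are nonincreasing, $x_j\le Cj^{-1/r_0}$. We now argue pathwise for the sample $(x_j)_{j\le k}$, whose fit has parameter $(\hat\gamma_k,\hat\sigma_k/a_n)$.

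Let $g<2$ be such that $r=1-1/g\ge r_0$. By (4), the gain on $\{\gamma\le g\}$ is at most $O(k^{-1/r})$. By (9), the maximal gain is at least a constant times $1/(k^2\log k)$. Since $1/r>2$, we conclude that $\hat\gamma_k\to2$.

Let $d$, $p$ and $w$ now belong to the fit. Fix $\alpha\in(1,1/(2r_0))$. Eventually $x_j^p\le Cj^{-\alpha}$ for all $j$. Dominated convergence gives $\sum_jx_j^p\to Y$, and hence $u_j:=x_j^p/\sum_ix_i^p\to Y_j/Y$.

By Lemma 2, $w_j\le(1+4d)u_j$. Both vectors sum to one, so $\sum_j|w_j-u_j|\le8d\to0$. Thus $w_j\to Y_j/Y$ and $w_j\le Cj^{-\alpha}$. The function $-x\log x$ increases near zero, so dominated convergence gives $H(w)\to\mathcal H$. Lemma 2 now reads
$$\frac1d+\log d+\frac12=\log k-\mathcal H+o(1).$$
It follows that $d\log k\to1$, and inserting $\log d=-\log\log k+o(1)$ gives the first component. By Lemma 1,
$$\frac{\hat\sigma_k}{a_n}\sim2d^2\,k^{-2-d/(1-d)}\Big(\sum_jx_j^p\Big)^{1/p}\sim\frac{2Y^2}{e\,k^2\log^2k},$$
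which gives the second. The last assertion follows by comparing the first component with Theorem 3(c). ∎

**Proof of Theorem 9.** Put $\rho=1/2-p=d/(2\gamma)$, $T=2\log k$ and $T_\pm=T\pm\sqrt{\log k}$. Then $k\bar F(e^{T_-})\to\infty$ and $k\bar F(e^{T_+})\to0$.

We use the ratio limit theorems in Wellner (1978). They state that $\sup\hat S_k/\bar F=O_{\mathbb P}(1)$, and that $\hat S_k/\bar F\to1$ in probability, uniformly on $\{k\bar F\ge c_k\}$, whenever $c_k\to\infty$. In addition, $\hat S_k(e^{T_+})=0$ with probability tending to one.

Let $\rho_k\to0$ be any deterministic sequence. We claim that, uniformly in $0<\rho\le\rho_k$,
$$\int z^p\,\mathrm dF_k=p\int_{-\infty}^\infty e^{pt}\hat S_k(e^t)\,\mathrm dt=(1+o_{\mathbb P}(1))\,\frac c2\int_0^Tt^\beta e^{-\rho t}\,\mathrm dt .\tag{11}$$
The last integral tends to infinity uniformly, so any fixed range $t\le t_0$ is negligible. On $[t_0,T_-]$ we apply the ratio limit theorem and the tail assumption. The range $[T_-,T_+]$ is negligible on both sides, because
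$$\frac{\int_{T_-}^{T_+}t^\beta e^{-\rho t}\,\mathrm dt}{\int_0^{T_-}t^\beta e^{-\rho t}\,\mathrm dt}\le\Big(\frac{T_+}{T_-}\Big)^{\beta+1}-1\to0 .$$
This proves (11).

With probability tending to one, the quantity in (11) lies between $1$ and $C\rho^{-\beta-1}$. Since $1/p-2=O(\rho)$, its power $1/p$ is asymptotic to its square. Using $d\sim4\rho$, we obtain uniformly
$$\Gamma_{F_k}(\gamma)=(1+o_{\mathbb P}(1))\,2c^2T^{2\beta+1}h(\rho T),\qquad h(y)=y^{-2\beta-1}\Big(\int_0^yu^\beta e^{-u}\,\mathrm du\Big)^2 .$$
The function $h$ vanishes at $0$ and at $\infty$, and $h'(y)=0$ is equivalent to (2). The left side of (2) increases strictly from a value below one to infinity. So $y_\beta$ is the unique maximizer of $h$.

Taking $\rho=y_\beta/T$ in Lemma 1 shows that $\max Q_k\to\infty$ in probability. Lemma 11, applied along almost surely convergent subsequences, gives $\hat\gamma_k\to2$ in probability. We can therefore choose $\rho_k\ge y_\beta/T$ such that the fitted value $\hat\rho$ is at most $\rho_k$ with probability tending to one.

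Lemma 1 now yields $h(\hat\rho T)\to h(y_\beta)$, hence $\hat\rho T\to y_\beta$ in probability. This is the first assertion, because $(2-\hat\gamma_k)\log k\sim2\hat\rho T$. For the GPD we have $\beta=0$ and $c^2=\sigma_0/2$, and Lemma 1 gives
$$\hat\sigma_k=(1+o_{\mathbb P}(1))\,4\hat\rho\,\Gamma_{F_k}(\hat\gamma_k)\to8c^2y_0h(y_0)=4\sigma_0(1-e^{-y_0})^2 .$$
∎

**Proof of Proposition 10.** Let $\varepsilon=m/k$, and let $\bar z$ be the mean of the original sample. Every maximizer has $Q_k(S)\ge0$, since the gain tends to zero with the scale.

Suppose that $\varepsilon<\varepsilon^*$. Then all members of $\mathcal N$ have a finite mean, and $I_S(z)\le\min(z,\int S)$ gives
$$0\le Q_k(S)\le2\bar z-2(\varepsilon^*-\varepsilon)\int S .$$
Hence $\|S\|^2\le\int S\le\bar z/(\varepsilon^*-\varepsilon)$.

Suppose that $\varepsilon>\varepsilon^*$. Then there are $S_1\in\mathcal N$ and $A<\infty$ with $c:=2\varepsilon I_{S_1}(A)-\|S_1\|^2>0$. The rescaled function $x\mapsto S_1(Ax/M)$ has gain at least $cM/A$. For large $M$, a maximizer $S$ therefore satisfies
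$$cM/A\le Q_k(S)\le2\|\hat S_k\|\,\|S\|\le2\sqrt M\,\|S\|,$$
and so $\|S\|\to\infty$. ∎
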